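# Learning the Perturbation Matrix: Optimal Second-Order Regret for Unconstrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether, in unconstrained Bandit Linear Optimization (uBLO), the regret against a comparator $u$ can scale with the risk $V_T(u)=\sum_t\langle \ell_t,u\rangle^2$ that $u$ itself takes. We show that it can, by learning the perturbation matrix that the PABLO scheme of Jacobsen et al. (2026) leaves free. Our algorithm never loses more than a budget $\epsilon$. Against an adaptive adversary, with high probability, its regret is $\epsilon+\tilde O(d\sqrt{V_T(u)}+d^2\|u\|)$ for all $u$ simultaneously, and a similar bound holds for switching comparators. We then prove that both terms are optimal: the minimax regret over comparators with $\|u\|\le1$ and $V_T(u)\le v$ is $\tilde\Theta(\min\{\sqrt{vT},\sqrt{dT},d\sqrt v+d^2\})$. In particular, an adversary can hide an arbitrage for order $d^3$ rounds. A fixed comparator that never loses gains order $d^2$, while the learner's expected gain is zero.

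## 1 Introduction

In uBLO, on each round $t=1,\dots,T$ an adversary chooses $\ell_t\in\mathbb R^d$ with $\|\ell_t\|\le 1$, possibly depending on earlier plays. The learner plays any $w_t\in\mathbb R^d$ and observes only $\langle\ell_t,w_t\rangle$. Its regret against $u\in\mathbb R^d$, and its final wealth from an initial budget $\epsilon$, are

$$R_T(u)=\sum_{t=1}^T\langle\ell_t,w_t-u\rangle,\qquad W_T=\epsilon-\sum_{t=1}^T\langle \ell_t,w_t\rangle .$$

The learner is thus an investor who sees her own profit and loss but no prices. The usual risk constraint $R_T(0)\le\epsilon$ says that she ends solvent.

Known guarantees have the form $\tilde O(\|u\|\sqrt{dT})$, with $T$ sometimes refined to $\sum_t\|\ell_t\|^2$. They charge a comparator for its size and for the volatility of the whole market. A well-hedged position, however, can be large and nearly riskless. Its risk is measured by

$$V_T(u)=\sum_{t=1}^T\langle\ell_t,u\rangle^2 .$$

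With full information, regret $\epsilon+\tilde O(\sqrt{dV_T(u)}+d\|u\|)$ is achievable (Cutkosky and Orabona, 2018). Under bandit feedback, the volatile directions contaminate every observation that is not already hedged against them, so it is unclear whether any such bound exists.

The question is suggested by PABLO (Jacobsen et al., 2026). Its authors observe that without constraints, the matrix $H_t$ shaping the perturbations can be chosen independently of the online learner. They then take it isotropic. We ask what this freedom can buy. The answer is a bound in terms of $V_T(u)$, with every $d$ in the full-information bound replaced by $d^2$, and this cannot be improved.

**Notation.** Norms are Euclidean, $\|x\|_H^2=x^\top Hx$, and $L_t=\sum_{i\le t}\ell_i$. The $\sigma$-field $\mathcal F_{t-1}$ contains the adversary's randomness and the learner's draws before round $t$. Thus $\ell_t$ is predictable, and we write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\tilde O,\tilde\Theta$ hides logarithmic factors, and $0/0=0$.

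### 1.1 Related Works

The uBLO setting was introduced by van der Hoeven et al. (2020). Rumi et al. (2026) treat switching comparators. Jacobsen et al. (2026) prove expected, dynamic and high-probability bounds, building on Abernethy et al. (2008). None of these bounds improves when $V_T(u)$ is small and the losses are large.

Data-dependent bounds are also known for constrained linear bandits (Hazan and Kale, 2011; Ito et al., 2020; Lee et al., 2020). They involve the variation of the entire loss vector, the losses of the learner's own plays, or nonnegative losses. Mayo (2026) obtains $\tilde O(\sqrt{dT})$ regret on the ball with high probability. His second-order refinement discounts the component of $\ell_t$ along the current leader and charges the orthogonal components in full. We instead discount everything orthogonal to the comparator.

Bounds in terms of $V_T(u)$ are well studied under full information (Koren and Livni, 2017; Cutkosky and Orabona, 2018; Mhammedi and Koolen, 2020). We know of none for uBLO, with any dependence on $d$.

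Our algorithm borrows the following ideas:

- Betting a vector fraction of wealth (Cutkosky and Orabona, 2018), chosen by following an approximate leader (Hazan et al., 2007).
- Separating exploration rounds from exploitation rounds (Bubeck et al., 2012).
- Setting wealth aside to lock in its peak (Dawid et al., 2011).
- Debiasing a covariance estimate built from random projections (Azizyan et al., 2015).
- Sampling in the metric being estimated, as in online row sampling (Cohen et al., 2016) and bandit Newton methods (Suggala et al., 2021; Lattimore and György, 2023; Fokkema et al., 2024).

Our lower bound is closest to that of Rajaraman and Han (2026) for convex bandits. They hide a target behind a Gaussian matrix, track that matrix's posterior Fisher information, and derive anti-concentration from a Sobolev inequality. We track the same kind of information matrix, but our hidden matrix determines a singular noise covariance, and we use Hardy's inequality with a log-determinant potential. Blanchard et al. (2026) prove a related cubic query lower bound for covariance estimation in their study of bandit PCA.

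### 1.2 Contributions

**A learned perturbation matrix.** From at most one linear measurement of each loss, we maintain a constant-factor spectral approximation of $\lambda I+\sum_{i<t}\ell_i\ell_i^\top$, where $\lambda=\tilde O(d^2)$. This holds against an adaptive adversary (Section 2).

**Second-order regret.** We prove $R_T(u)\le\epsilon+\tilde O(d\sqrt{V_T(u)}+d^2\|u\|)$, even for $u$ chosen in hindsight (Section 3). For example, if a unit comparator gains $1/\sqrt T$ on every round, earlier bounds can exceed its total gain $\sqrt T$, whereas ours is $\tilde O(d^2)$.

**Matching lower bounds.** We determine the minimax regret up to logarithms for every risk level and all $T\ge d$, once $d$ exceeds an absolute constant (Section 4). The term $d^2$ is unavoidable even if the coefficient of $\sqrt{V_T(u)}$ is raised to $\sqrt T/8$.

## 2 Learning the perturbation matrix

Let $s$ be uniform on the sphere of radius $\sqrt d$. Then $\mathbb E[ss^\top]=I$ and

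$$\mathbb E[\langle a,s\rangle^2ss^\top]=\tfrac{d}{d+2}\big(\|a\|^2I+2aa^\top\big).\tag{1}$$

The perturbation $H^{-1/2}s$ gives the unbiased estimate $\tilde\ell=\langle\ell,H^{-1/2}s\rangle H^{1/2}s$, for which

$$\mathbb E\langle\tilde\ell,u\rangle^2=\tfrac d{d+2}\big(\|\ell\|_{H^{-1}}^2\|u\|_H^2+2\langle\ell,u\rangle^2\big).$$

For isotropic $H$ this is of order $\|\ell\|^2\|u\|^2$, even if $\langle\ell,u\rangle=0$. We would rather use

$$\bar H_t=\lambda I+\sum_{i<t}\ell_i\ell_i^\top,$$

because $\sum_t\|\ell_t\|^2_{\bar H_t^{-1}}=\tilde O(d)$ and $\|u\|^2_{\bar H_t}\le\lambda\|u\|^2+V_T(u)$. This matrix is unobserved, so Algorithm 1 estimates it, using the current estimate to shape the next perturbation. Below, $K$ is a sufficiently large absolute constant.

> **Algorithm 1.** Input: $T$, $\epsilon>0$, $\delta\in(0,1/2]$.
>
> Set $\iota=\log(2T/\delta)$, $\lambda=Kd^2\iota^2$, $H_1=\lambda I$, $\hat L_0=0$, $Q_0=1$. For $t=1,\dots,T$:
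>
> 1. If $H_t\not\succeq\frac\lambda2I$, halt: play $0$ and keep $Q$ constant from now on.
> 2. Let $z_t$ minimize $\langle\hat L_{t-1},z\rangle+\|z\|_{H_t}^2$ over $\|z\|\le\frac12$.
> 3. Draw a fair coin $b_t\in\{0,1\}$ and an independent $s_t$ uniform on the sphere of radius $\sqrt d$.
> 4. If $b_t=0$ (*bet*), play $w_t=\frac{\epsilon(T-t+1)}{2T}Q_{t-1}z_t$. Set $Q_t=Q_{t-1}(1-\langle\ell_t,z_t\rangle)$, $\hat\ell_t=0$, $D_t=0$.
> 5. If $b_t=1$ (*probe*), play $H_t^{-1/2}s_t$ rescaled to norm $\frac{\epsilon}{2T}$, and recover $Y_t=\langle\ell_t,H_t^{-1/2}s_t\rangle$. Set $Q_t=Q_{t-1}$ and
> $$\hat\ell_t=2Y_tH_t^{1/2}s_t,\qquad D_t=Y_t^2\,H_t^{1/2}\Big(\tfrac{d+2}{d}s_ts_t^\top-I\Big)H_t^{1/2}.$$
> 6. Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$ and $H_{t+1}=H_t+D_t$.

A round costs one eigendecomposition and one scalar root search.

**Properties.** By (1), until the algorithm halts we have

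$$\mathbb E_t\hat\ell_t=\ell_t,\qquad \mathbb E_tD_t=\ell_t\ell_t^\top.\tag{2}$$

The bets gain $\frac{\epsilon}{2T}\sum_t(T-t+1)(Q_t-Q_{t-1})=\frac{\epsilon}{2T}\sum_tQ_t-\frac\epsilon2$ in total, and the probes lose at most $\epsilon/2$. Hence, on every run,

$$W_T\ge\frac{\epsilon}{2T}\sum_{t=1}^TQ_t>0.\tag{3}$$

The increments $D_t$ can be indefinite, and their errors feed back into later perturbations. The next result, proved in Appendix A, shows that this feedback is stable.

**Proposition 2.1.** *With probability at least $1-\delta/2$, Algorithm 1 never halts, and for all $t\le T$,*

$$\tfrac12\bar H_{t+1}\preceq H_{t+1}\preceq\tfrac32\bar H_{t+1},\qquad\|\hat L_t-L_t\|_{\bar H_{t+1}^{-1}}\le Cd\iota .$$

## 3 Second-order regret bounds for uBLO

### 3.1 Static Regret

**Theorem 3.1.** *Against any adaptive adversary, Algorithm 1 satisfies $R_T(0)\le\epsilon$ surely. With probability at least $1-\delta$, for all $u\in\mathbb R^d$,*

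$$R_T(u)\le\epsilon+6\sqrt{\Lambda(u)V_T(u)}+8\Lambda(u)\|u\|,\qquad \Lambda(u)=\lambda+\log\Big(1+\frac{T\|u\|}{\epsilon}\Big),$$

*where $\lambda=Kd^2\log^2(2T/\delta)$. On the same event,*

$$\log\frac{W_T}{\epsilon}\ge\frac{\mathrm{OPT}}{32}-\lambda,\qquad \mathrm{OPT}=\max_{\|q\|\le1}\sum_{t=1}^T\log(1-\langle\ell_t,q\rangle).\tag{4}$$

The proof is in Appendix B. Inequality (4) says that observing one's own profit and loss suffices to earn a constant fraction of the best constant-fraction (Kelly) log-wealth, up to an additive $\tilde O(d^2)$.

### 3.2 Dynamic Regret

For a comparator sequence, let $R_T(u_{1:T})=\sum_t\langle\ell_t,w_t-u_t\rangle$. For an interval $I$, let $V_I(u)=\sum_{t\in I}\langle\ell_t,u\rangle^2$. Running copies of Algorithm 1 on dyadic intervals gives the following (Appendix C).

**Theorem 3.2.** *There is an algorithm with $R_T(0)\le\epsilon$ surely for which the following holds with probability at least $1-\delta$. For every partition of $\{1,\dots,T\}$ into intervals $I_1,\dots,I_S$, and every sequence $u_{1:T}$ equal to $u^{(k)}$ on $I_k$,*

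$$R_T(u_{1:T})\le\epsilon+\tilde O\Big(\sum_{k=1}^S\Big(d\sqrt{V_{I_k}(u^{(k)})}+d^2\|u^{(k)}\|\Big)\Big).$$

## 4 Lower bounds for uBLO

In this section a learner is specified by the conditional law of each play given the earlier plays and feedback. We assume only that its plays are bounded by some finite constant, so that expectations exist. No risk constraint is imposed.

The lower bounds rest on a statement about estimating a mean under noise of unknown covariance.

**Lemma 4.1.** *Let $m\ge4$ and $\theta,\alpha>0$. Let $\zeta\in\mathbb R^n$, $A\in\mathbb R^{n\times m}$ and $g_1,g_2,\ldots\in\mathbb R^m$ have independent standard Gaussian entries, and put*

$$\xi_t=\theta\zeta+Ag_t/\sqrt m .$$

*An observer sees $y_t=\langle x_t,\xi_t\rangle$ for $t\le N$, where $x_t$ is a function of $y_1,\dots,y_{t-1}$. Then every bounded estimator $\hat\zeta(y_1,\dots,y_N)$ satisfies*

$$\mathbb E\|\hat\zeta-\zeta\|^2\ge(1-\alpha)n-N\Big(\frac{4\theta^2}{\alpha}+\frac{8}{m^2}\Big).$$

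The proof is in Appendix D. For $m=n/2$, an observer who knew $A$ could recover half of $\zeta$ exactly from $n/2$ noiseless measurements. Without $A$, and for small $\theta$, any constant fraction of $\zeta$ costs order $n^3$ measurements.

**Theorem 4.2.** *There are absolute constants $c\in(0,1]$ and $d_0$ such that the following holds for all $T\ge d\ge d_0$ and every learner. In each case below there are an adaptive adversary and a random comparator $u$, drawn before the first round, with $\|u\|\le1$ and $\mathbb E\langle\ell_t,w_t\rangle=0$ for all $t$.*

1. *(Hidden arbitrage.) Given $0<\Gamma\le c\min\{\sqrt{dT},d^2\}$, we have $-\Gamma/T\le\langle\ell_t,u\rangle\le0$ almost surely for all $t$, and $\mathbb ER_T(u)\ge\Gamma/4$.*
2. *(Risky comparator.) Given $v\ge d$, we have $V_T(u)\le v$ almost surely, and*
$$\mathbb ER_T(u)\ge c\sqrt{\tfrac{d}{d+\log T}}\,\min\{\sqrt{dT},d\sqrt v\}.$$

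*Proof sketch.* At random times the loss jumps by a multiple of $\xi_t$, together with a constant in one extra coordinate. On every round the adversary subtracts the posterior mean of the jump, which makes the game fair for the learner. By Lemma 4.1, this posterior mean stays close to the prior mean. When $m\approx n/2$, all jumps lie in a hidden hyperplane that is far from the prior mean. The normal to that hyperplane never feels a jump, but it collects the subtracted mean. The second case uses a large $m$. The complete proof is in Appendix E. ∎

**The term $d^2$ is unavoidable.** Let $T\ge d^3$ and $\Gamma=cd^2$ in case 1, so that $\sqrt{V_T(u)}\le\Gamma/\sqrt T$. Any guarantee $\mathbb ER_T(u)\le a\,\mathbb E\sqrt{V_T(u)}+b$ on the unit ball with $a\le\sqrt T/8$ must then have $b\ge cd^2/8$. The restriction on $a$ is needed, since always playing $0$ gives $a=\sqrt T$ and $b=0$.

The additive term in (4) is also tight up to logarithms. In the same game, the comparator's gain lies in $[0,\Gamma]$ and has mean at least $\Gamma/4$. It is therefore at least $\Gamma/8$ with probability at least $1/7$, and then $\mathrm{OPT}\ge\Gamma/16$. Suppose a learner has $W_T\ge0$ surely and $\log(W_T/\epsilon)\ge\beta\,\mathrm{OPT}-B$ with probability $0.9$, where $\beta>0$. Since $\mathbb EW_T=\epsilon$, Markov's inequality gives $B\ge\beta cd^2/16-\log 25$.

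**The minimax rate.** Let $\mathcal R(d,T,v)$ be the infimum over learners of the supremum of $\mathbb ER_T(u)$. The supremum is over deterministic $u$ with $\|u\|\le1$ and adaptive adversaries with $V_T(u)\le v$ almost surely.

**Theorem 4.3.** *Let $T\ge d\ge d_0$, $v>0$ and $\psi=\min\{\sqrt{vT},\sqrt{dT},d\sqrt v+d^2\}$. Then*

$$c\sqrt{\tfrac{d}{d+\log T}}\;\psi\le\mathcal R(d,T,v)\le C\log^2(T)\,\psi .$$

*Proof.* For the upper bound, use the best of three learners.

- Playing $0$ gives $\sqrt{vT}$ by Cauchy–Schwarz.
- Theorem 3.1 with $\epsilon=1$ and $\delta=1/(2T)$ gives the third term, since $R_T(u)\le1+T$ surely.
- With equal probabilities, either play $s_t$ and set $\hat\ell_t=2\langle\ell_t,s_t\rangle s_t$, or play $-2\eta\hat L_{t-1}$ and set $\hat\ell_t=0$. Then $\mathbb E\|\hat\ell_t\|^2\le2d$, and the gradient descent bound gives $\mathbb ER_T(u)=\mathbb E\sum_t\langle\hat\ell_t,-\eta\hat L_{t-1}-u\rangle\le\frac1{2\eta}+\eta dT$. The best $\eta$ makes this $\sqrt{2dT}$.

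For the lower bound, if $v\le d^2$, apply case 1 of Theorem 4.2 with $\Gamma=c\min\{\sqrt{vT},\sqrt{dT},d^2\}$, so that $V_T(u)\le\Gamma^2/T\le v$. If $v>d^2$, apply case 2. In both cases, conditioning on a suitable value of the adversary's initial draw makes $u$ deterministic. ∎

Thus, for $T\le d^3$, knowing that $V_T(u)\le d$ does not improve on the worst-case rate $\sqrt{dT}$. At $v=d$ and $T=d^3$, the full-information regret is $\tilde O(d)$ and the bandit regret is $\Omega(d^2)$. Bandit feedback costs a factor $d$ there, compared with $\sqrt d$ when risk is unrestricted.

## 5 Future Directions

Our lower bounds use a comparator fixed in advance but adaptive losses, and we make no optimality claim for oblivious losses. We have not optimized the logarithmic factors or the constant $1/32$ in (4). The probes rely on exact feedback, as in the standard uBLO model, and it would be interesting to know what survives under observation noise. Another question is whether Theorem 3.2 has a path-length version in which the comparator's movement is measured in the learned metric.

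## A Proof of Proposition 2.1

In Appendices A and B, the constants $C$ do not depend on $K\ge1$.

Let $\tau$ be the first $t\le T+1$ at which $\frac12\bar H_t\preceq H_t\preceq\frac32\bar H_t$ fails, with $\tau=\infty$ if there is none. The event $\{t<\tau\}$ is in $\mathcal F_{t-1}$, and on it the algorithm has not halted. For $t<\tau$ put

$$a_t=\|\ell_t\|_{H_t^{-1}},\qquad\gamma_t=\langle\ell_t,H_t^{-1/2}s_t\rangle/a_t,$$

and for $t\ge\tau$ put $a_t=\gamma_t=0$. Since $a_t^2\le2\|\ell_t\|^2_{\bar H_t^{-1}}$ and $x\le2\log(1+x)$ on $[0,1]$,

$$a_t^2\le\frac2\lambda,\qquad\sum_{t=1}^Ta_t^2\le4\log\frac{\det\bar H_{T+1}}{\det\bar H_1}\le4d\iota.\tag{5}$$

For a predictable vector $z$ and $t<\tau$, let $\gamma_t'=\langle H_t^{1/2}z,s_t\rangle/\|z\|_{H_t}$. The definitions give

$$|\langle\ell_t,z\rangle|\le a_t\|z\|_{H_t},\qquad|\langle\hat\ell_t,z\rangle|\le2a_t|\gamma_t\gamma_t'|\,\|z\|_{H_t},\qquad|z^\top D_tz|\le3a_t^2\gamma_t^2(1+\gamma_t'^2)\|z\|_{H_t}^2.\tag{6}$$

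Given $\mathcal F_{t-1}$, each of $\gamma_t,\gamma'_t$ is either zero or distributed as a coordinate $\gamma$ of $s_t$. Such a coordinate satisfies $\gamma^2\le d$ and $\mathbb E\gamma^{2k}\le(2k-1)!!\le2^kk!$.

**Lemma A.1.** *Let $(X_t)$ be adapted, and let $\gamma_t'=\langle e_t,s_t\rangle$ for predictable $e_t$ with $\|e_t\|\le1$. Put $M=\max_{t\le T}|\sum_{i\le t}(X_i-\mathbb E_iX_i)|$. Each of the following holds with probability at least $1-2e^{-6d\iota}$.*

*(a) If $|X_t|\le a_t(1+|\gamma_t\gamma_t'|)$ for all $t$, then $M\le Cd\iota$.*

*(b) If $|X_t|\le a_t^2\gamma_t^2(1+\gamma_t'^2)$ for all $t$, then $M\le C/\sqrt K$.*

*Proof.* We use Bernstein's inequality in the following form. Suppose that $\mathbb E_t|X_t|^k\le\frac{k!}2v_tB^{k-2}$ for all $k\ge2$, where the $v_t$ are predictable and $\sum_tv_t\le\bar v$ surely. Then $\log\mathbb E_te^{\pm\eta(X_t-\mathbb E_tX_t)}\le\frac{v_t\eta^2}{2(1-B\eta)}$ for $0<\eta<1/B$. Ville's inequality then gives $\mathbb P(M>\sqrt{2\bar vx}+Bx)\le2e^{-x}$. We take $x=6d\iota$.

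In case (a), Cauchy–Schwarz gives $\mathbb E_t|X_t|^k\le(2a_t)^k(1+\mathbb E\gamma^{2k})\le k!\,(Ca_t)^k$. By (5) we may take $\bar v=Cd\iota$ and $B=C/\sqrt\lambda$, which proves the claim.

In case (b), $\mathbb E_t|X_t|^k\le(2a_t^2)^k(\mathbb E\gamma^{2k}+\mathbb E\gamma^{4k})$, and

$$\mathbb E\gamma^{4k}\le d^{k-2}\,\mathbb E\gamma^{2k+4}\le C^kk!\,d^{k-2}.$$

So we may take $v_t=Ca_t^4$, $\bar v=Cd\iota/\lambda$ and $B=Cd/\lambda$. The resulting bound is $Cd\iota/\sqrt\lambda+Cd^2\iota/\lambda\le C/\sqrt K$. ∎

We also use summation by parts. If $0\le\rho_1\le\dots\le\rho_t$, then for any real numbers $\Delta_i$,

$$\Big|\sum_{i\le t}\rho_i\Delta_i\Big|\le2\rho_t\max_{j\le t}\Big|\sum_{i\le j}\Delta_i\Big|.\tag{7}$$

*Proof of Proposition 2.1.* Let $\mathcal N$ be a $\frac1{12\sqrt T}$-net of the unit sphere with $|\mathcal N|\le(36\sqrt T)^d\le e^{3d\iota}$. For $z\in\mathcal N$, the sequence $\rho_t=\|z\|_{\bar H_t}$ is predictable and nondecreasing. By (6), parts (a) and (b) of Lemma A.1 apply respectively to

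$$\mathbb 1\{t<\tau\}\frac{\langle\hat\ell_t,z\rangle}{3\rho_t}\qquad\text{and}\qquad\mathbb 1\{t<\tau\}\frac{z^\top D_tz}{5\rho_t^2}.$$

A union bound over $\mathcal N$ costs probability at most $4e^{-3d\iota}\le\delta/2$. On the remaining event, for large $K$, (2) and (7) give

$$|\langle\hat L_t-L_t,z\rangle|\le Cd\iota\,\|z\|_{\bar H_{t+1}},\qquad|z^\top(H_{t+1}-\bar H_{t+1})z|\le\tfrac14\|z\|^2_{\bar H_{t+1}}$$

for all $z\in\mathcal N$ and all $t\le T$ with $t<\tau$.

Since $\lambda I\preceq\bar H_{t+1}\preceq2\lambda TI$, the points $z/\|z\|_{\bar H_{t+1}}$ form a $\frac14$-net of the unit sphere of the norm $\|\cdot\|_{\bar H_{t+1}}$, in that norm. The supremum of the absolute value of a linear or quadratic form over a sphere is at most twice its maximum over a $\frac14$-net (Vershynin, 2018, Section 4.4.1). So both inequalities hold for every $z\in\mathbb R^d$, with their right-hand sides doubled.

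In particular, $t<\tau$ implies $t+1<\tau$. Since $\tau>1$, induction gives $\tau=\infty$. ∎

## B Proof of Theorem 3.1

The sure bound is (3). For the rest, define

$$f_t(z)=\langle\ell_t,z\rangle+\langle\ell_t,z\rangle^2,\qquad\hat f_t(z)=\langle\hat\ell_t,z\rangle+z^\top D_tz,\qquad F_t(z)=\langle\hat L_t,z\rangle+\|z\|^2_{H_{t+1}}.$$

Then $F_t=F_{t-1}+\hat f_t$, and $z_{t+1}$ minimizes $F_t$ on the ball of radius $\frac12$. We define $z_{T+1}$ in the same way. Let $\rho_t=\max_{i\le t}\|z_i\|_{H_i}$, and let $\gamma_t'$ be as in (6) with $z=z_t$.

**The good event.** Consider the following three sequences, set to zero for $t\ge\tau$:

$$\frac{2(1-b_t)f_t(z_t)-\langle\hat\ell_t,z_t\rangle}{3\rho_t},\qquad\frac{z_t^\top D_tz_t}{3\rho_t^2},\qquad a_t^2\gamma_t^2(1+\gamma_t'^2).\tag{8}$$

By (6) and $|f_t(z_t)|\le\frac32|\langle\ell_t,z_t\rangle|$, Lemma A.1(a) applies to the first and Lemma A.1(b) to the other two. Also $\mathbb Ee^{\gamma^2/4}\le\sqrt2$, so $\max_t\gamma_t^2\le8\iota$ with probability at least $1-\delta/4$.

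We work on the intersection of these four events with that of Proposition 2.1. It has probability at least $1-\delta$, and on it $\tau=\infty$. Since $\mathbb E_t[\gamma_t^2(1+\gamma_t'^2)]\le4$, the third sequence and (5) give

$$\sum_ta_t^2\gamma_t^2(1+\gamma_t'^2)\le Cd\iota.\tag{9}$$

Let $\Phi_t=-F_t(z_{t+1})$, so that $\Phi_0=0$, and let $\Phi=\max_{1\le t\le T}\Phi_t$. First-order optimality gives $0=F_t(0)\ge F_t(z_{t+1})+\|z_{t+1}\|^2_{H_{t+1}}$. Hence $\rho_T^2\le\Phi$.

**Following the leader.** We have

$$\hat f_t(z_t)=\Phi_{t-1}-\Phi_t+\big[F_t(z_t)-F_t(z_{t+1})\big].$$

Put $\Delta=z_{t+1}-z_t$. Optimality of $z_t$ gives $\langle\nabla F_{t-1}(z_t),\Delta\rangle\ge0$, and Proposition 2.1 gives $H_{t+1}\succeq H_t/3$. Therefore

$$F_t(z_t)-F_t(z_{t+1})\le-\langle\nabla\hat f_t(z_t),\Delta\rangle-\|\Delta\|^2_{H_{t+1}}\le\tfrac34\|\hat\ell_t+2D_tz_t\|^2_{H_t^{-1}}.$$

From the definitions,

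$$\|\hat\ell_t\|^2_{H_t^{-1}}\le4da_t^2\gamma_t^2,\qquad\|D_tz_t\|^2_{H_t^{-1}}\le a_t^4\gamma_t^4(18d\gamma_t'^2+2)\Phi.$$

Using $a_t^2\gamma_t^2\le16\iota/\lambda$ and (9), we obtain for every $t$

$$\sum_{i\le t}\hat f_i(z_i)\le-\Phi_t+Cd^2\iota+C\Phi/K.\tag{10}$$

**From estimates to wealth.** Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$,

$$2\log Q_t\ge-\sum_{i\le t}2(1-b_i)f_i(z_i).$$

By (2), the numerators of the first two sequences in (8) both have conditional mean $\langle\ell_t,z_t\rangle^2$. Their difference is $2(1-b_t)f_t(z_t)-\hat f_t(z_t)$. So (7), with weights $\rho_t$ and $\rho_t^2$, gives

$$\Big|\sum_{i\le t}\big(2(1-b_i)f_i(z_i)-\hat f_i(z_i)\big)\Big|\le Cd\iota\sqrt\Phi+C\Phi/\sqrt K.$$

Combine the last two displays with (10), at a time $t$ where $\Phi_t=\Phi$. For large $K$, this yields

$$\max_t\log Q_t\ge\Phi/4-Cd^2\iota^2.$$

For $\|z\|\le\frac12$, Proposition 2.1 gives

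$$\Phi\ge-F_T(z)\ge-\langle L_T,z\rangle-Cd\iota\|z\|_{\bar H_{T+1}}-\tfrac32\|z\|^2_{\bar H_{T+1}}\ge-\langle L_T,z\rangle-2V_T(z)-\tfrac\lambda2-Cd^2\iota^2 .$$

Together with (3), and for large $K$, we conclude that

$$\log\frac{W_T}\epsilon\ge\frac14\big(-\langle L_T,z\rangle-2V_T(z)\big)-\lambda\qquad\text{for all }\|z\|\le\tfrac12.\tag{11}$$

**Conclusion.** To obtain (4), take $z=q/8$ in (11) and use $\log(1-x)\le-x-x^2/4$ for $|x|\le1$.

For the regret, let $u\ne0$ and write $R_T(u)=\epsilon-W_T-\langle L_T,u\rangle$. If $W_T\ge T\|u\|$, then $R_T(u)\le\epsilon$. Otherwise, (11) with $z=\eta u$ gives

$$R_T(u)-\epsilon\le-\langle L_T,u\rangle\le\frac{4\Lambda(u)}\eta+2\eta V_T(u)\qquad\text{for }0<\eta\le\frac1{2\|u\|}.$$

The choice $\eta=\min\{\sqrt{2\Lambda(u)/V_T(u)},\,1/(2\|u\|)\}$ completes the proof. ∎

## C Proof of Theorem 3.2

Let $J=1+\lceil\log_2T\rceil$. For each level $j=0,\dots,J-1$, cut $\{1,\dots,T\}$ into consecutive blocks of length $2^j$, the last possibly shorter. There are at most $4T$ blocks in all. Each block runs its own copy of Algorithm 1, with budget $\epsilon/(4T)$ and confidence parameter $\delta'=\delta/(8T)$.

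On each round, draw a level uniformly and play the action of that level's current copy. Report feedback $0$ to the other current copies. The copy on block $I$ then faces the adaptive losses $\beta_t\ell_t$, where $\beta_t$ is the Bernoulli$(1/J)$ indicator that its level was drawn. The learner's total loss is the sum of the copies' losses, so it is at most $\epsilon$.

Apply Theorem 3.1 to this copy with comparator $Ju$. With probability at least $1-\delta'$, for all $u$, its loss is at most

$$\frac\epsilon{4T}+J\sum_{t\in I}\beta_t\langle\ell_t,u\rangle+\tilde O\big(d\sqrt{V_I(u)}+d^2\|u\|\big).$$

The variables $J\beta_t-1$ are conditionally centered and $J$-sub-Gaussian. Let $M$ be the identity plus $\sum_{t\in I}\ell_t\ell_t^\top$. By Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-\delta'$,

$$\Big\|\sum_{t\in I}(J\beta_t-1)\ell_t\Big\|^2_{M^{-1}}\le J^2\big(\log\det M+2\log(1/\delta')\big)=\tilde O(d).$$

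So, simultaneously for all $u$, we may replace $J\beta_t$ by $1$ at a cost of $\tilde O\big(\sqrt{d(\|u\|^2+V_I(u))}\big)$.

Take a union bound over the blocks. Each $I_k$ is a disjoint union of at most $2J$ blocks. Use the comparator $u^{(k)}$ on those blocks, and the sure bound $\epsilon/(4T)$ on all others. Summing, with Cauchy–Schwarz within each $I_k$, proves the theorem. ∎

## D Proof of Lemma 4.1

We may assume $\|x_t\|=1$. Put $r_t=A^\top x_t$.

**Smoothing.** It suffices to prove the bound when an independent $\mathcal N(0,\nu)$ variable is added to each $y_t$, for every $\nu>0$. In that model, given the past and $(\zeta,A)$, the observation $y_t$ is Gaussian with mean $\theta\langle x_t,\zeta\rangle$ and variance $q_t=\|r_t\|^2/m+\nu$.

The joint density of $(\zeta,A,y_{1:N})$ is the prior times the product of these Gaussian densities. This is also true for $\nu=0$, because by induction $r_t\neq0$ almost surely. The densities converge almost everywhere as $\nu\to0$, so by Scheffé's lemma the laws converge in total variation. Since $\hat\zeta$ is bounded and the law of $\zeta$ is fixed, the risk converges too.

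Fix $\nu>0$. Let $\mathcal Y_t=\sigma(y_1,\dots,y_t)$, and let $\pi_t$ be the posterior density of $(\zeta,A)$. It is a Gaussian density times a smooth, positive, bounded factor whose logarithmic gradient grows at most polynomially. This justifies the integrations by parts below.

**The potential.** Let $U_t=\nabla_\zeta\log\pi_t\in\mathbb R^n$ and $S_t=\nabla_A\log\pi_t\in\mathbb R^{n\times m}$, both evaluated at the true $(\zeta,A)$. Define

$$\mathcal I_t=\mathbb E\Big[U_tU_t^\top+\frac\alpha mS_tS_t^\top\,\Big|\,\mathcal Y_t\Big],\qquad\text{so that}\quad\mathcal I_0=(1+\alpha)I .$$

Let $\Sigma_t$ be the posterior covariance of $\zeta$. Integration by parts gives $\mathbb E[(\zeta-\mathbb E[\zeta\mid\mathcal Y_t])U_t^\top\mid\mathcal Y_t]=-I$. The matrix Cauchy–Schwarz inequality then gives $\mathcal I_t\succeq\Sigma_t^{-1}$, and hence

$$\log\det\mathcal I_t\ge-\log\det\Sigma_t\ge n-\operatorname{tr}\Sigma_t.\tag{12}$$

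Since also $\mathbb E\operatorname{tr}\mathcal I_t<\infty$, the variable $\log\det\mathcal I_t$ is integrable.

**One measurement.** Let $\varepsilon_t=(y_t-\theta\langle x_t,\zeta\rangle)/\sqrt{q_t}$, which is standard Gaussian given $(\zeta,A,\mathcal Y_{t-1})$. Differentiating the Gaussian likelihood gives

$$U_t-U_{t-1}=\frac{\theta\varepsilon_t}{\sqrt{q_t}}x_t,\qquad S_t-S_{t-1}=\frac{\varepsilon_t^2-1}{mq_t}x_tr_t^\top .$$

These increments are centered given $(\zeta,A,\mathcal Y_{t-1})$. Using $mq_t\ge\|r_t\|^2$, we get

$$\mathbb E[\mathcal I_t\mid\mathcal Y_{t-1}]\preceq\mathcal I_{t-1}+\Big(m\theta^2+\frac{2\alpha}m\Big)\omega_t\,x_tx_t^\top,\qquad\omega_t=\mathbb E\big[\|r_t\|^{-2}\mid\mathcal Y_{t-1}\big].\tag{13}$$

Here $\omega_t<\infty$, because $m\ge3$ and $\pi_{t-1}$ is at most a multiple of the prior.

**Hardy's inequality.** Condition on $\mathcal Y_{t-1}$ and let $h=\mathcal I_{t-1}^{-1}x_t$. The vector field $A\mapsto hr_t^\top/\|r_t\|^2$ on $\mathbb R^{n\times m}$ has divergence $(m-2)\langle h,x_t\rangle/\|r_t\|^2$. Integrate it by parts against $\pi_{t-1}$. To handle the singularity, add a positive constant to the denominator and remove it by dominated convergence. With Cauchy–Schwarz, this gives

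$$(m-2)\langle h,x_t\rangle\,\omega_t=-\mathbb E\Big[\frac{h^\top S_{t-1}r_t}{\|r_t\|^2}\,\Big|\,\mathcal Y_{t-1}\Big]\le\sqrt{\frac m\alpha\,h^\top\mathcal I_{t-1}h}\;\sqrt{\omega_t}.$$

Both $\langle h,x_t\rangle$ and $h^\top\mathcal I_{t-1}h$ equal $x_t^\top\mathcal I_{t-1}^{-1}x_t$. Therefore

$$\omega_t\,x_t^\top\mathcal I_{t-1}^{-1}x_t\le\frac{m}{\alpha(m-2)^2}\le\frac4{\alpha m}.\tag{14}$$

In words, a measurement can be expected to be quiet only in a direction where the posterior is already informative.

**Conclusion.** Concavity of $\log\det$, the matrix determinant lemma, (13) and (14) give

$$\mathbb E[\log\det\mathcal I_t\mid\mathcal Y_{t-1}]\le\log\det\mathcal I_{t-1}+\frac{4\theta^2}\alpha+\frac8{m^2}.$$

Sum over $t$ and use $\log\det\mathcal I_0\le\alpha n$. The lemma follows from (12) and $\mathbb E\|\hat\zeta-\zeta\|^2\ge\mathbb E\operatorname{tr}\Sigma_N$. ∎

## E Proof of Theorem 4.2

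### E.1 A fair game

Write $\mathbb R^d=\mathbb R\times\mathbb R^n$ with $n=d-1$, and let $\alpha=10^{-4}$. The construction takes a scale $\kappa\in(0,1]$ and integers $m,N,T'$ satisfying

$$m\ge n/3,\qquad n\le N\le\alpha nm^2,\qquad N\le T'\le T.$$

For a small absolute constant $c_0\le\frac14$, set

$$p=\frac N{T'},\qquad\bar d=d+\log N,\qquad\theta=\alpha\sqrt{\frac nN},\qquad\sigma=\frac{c_0}{\sqrt{\bar d}},\qquad\mu=\sigma\theta\sqrt n .$$

We choose $d_0$ large after fixing $c_0$. Note that $\bar d\le Cm$, $\mu\le\frac14$, and

$$N\mu=\alpha c_0\,n\sqrt{N/\bar d}.\tag{15}$$

Draw $\zeta,A,g_t,\xi_t$ as in Lemma 4.1, and independent Bernoulli$(p)$ coins $\beta_t$. Lemma 1 of Laurent and Massart (2000) implies

$$\mathbb P(\chi^2_k>2k+30\bar d)\le e^{-10\bar d}.\tag{16}$$

The variable $\|Ag_t\|^2$ is the product of a $\chi_m^2$ and a $\chi^2_n$ variable. So for small $c_0$ we have $\mathbb P(\sigma\|\xi_t\|>\frac14)\le3e^{-10\bar d}$. Also $\mathbb E[\sigma^2\|\xi_t\|^2]\le1$.

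Each case will specify events $E_t$, determined by $(\zeta,A,g_1,\dots,g_t)$, such that

$$E_t\subseteq\{\sigma\|\xi_t\|\le\tfrac14\},\qquad\mathbb P(E_t^c)\le6e^{-10\bar d}.\tag{17}$$

Define the jumps $Z_t=\mathbb 1_{E_t}\cdot(\mu,\sigma\xi_t)$, which satisfy $\|Z_t\|\le\frac12$. Let $\mathcal H_t$ be generated by the history $(w_i,\beta_i,\beta_i\langle w_i,Z_i\rangle)_{i\le t}$. Recursively, for $t\le T'$, put

$$\bar Z_t=\mathbb E[Z_t\mid\mathcal H_{t-1}],\qquad e_t=\bar Z_t-(\mu,0),\qquad k_t=\mathbb 1\{\|e_t\|\le\mu/8\},$$

$$\ell_t=\kappa\,k_t\,(\beta_tZ_t-p\bar Z_t).$$

Set $\ell_t=0$ for $t>T'$. This is an adaptive adversary with $\|\ell_t\|\le1$.

The feedback $\langle\ell_t,w_t\rangle$ is $\mathcal H_t$-measurable. Hence $w_t$ is conditionally independent of $(\beta_t,Z_t)$ given $\mathcal H_{t-1}$. Moreover, $\beta_t$ is independent of $(Z_t,\mathcal H_{t-1})$. It follows that $\mathbb E\langle\ell_t,w_t\rangle=0$, and so

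$$\mathbb ER_T(u)=-\sum_t\mathbb E\langle\ell_t,u\rangle.$$

**Lemma E.1.** *For $t\le T'$ we have $\mathbb E\|e_t\|^2\le14\alpha\mu^2$, and hence $\mathbb P(k_t=1)\ge0.9$.*

*Proof.* Choose versions of the $\bar Z_i$ that are Borel functions of the history, everywhere bounded by $\frac12$. Realize the learner's draws using independent seeds. Run a shadow game with the same random variables and the same functions, but with every $\mathbb 1_{E_i}$ replaced by $1$. Extend the learner arbitrarily to any feedback on which it is undefined. Let $e_t'$ be the shadow value of $e_t$, so that $\|e_t'\|\le1$.

We have $e_t=e_t'$ and $Z_t=(\mu,\sigma\xi_t)$ unless $E_t$ fails, or $E_i$ fails for some $i<t$ with $\beta_i=1$. This exception has probability at most $6(N+1)e^{-10\bar d}\le\eta$, where $\eta=12e^{-9\bar d}$. By Cauchy–Schwarz,

$$\mathbb E\|e_t\|^2=\mathbb E\big[2\langle e_t,Z_t-(\mu,0)\rangle-\|e_t\|^2\big]\le\mathbb E\big[2\langle e_t',(0,\sigma\xi_t)\rangle-\|e_t'\|^2\big]+C\sqrt\eta .$$

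Since $g_t$ is independent of $(e_t',\zeta,A)$, we may replace $\xi_t$ by $\theta\zeta$ on the right. Write the last $n$ coordinates of $e_t'$ as $\sigma\theta\hat\zeta$. The expectation on the right is then at most $\sigma^2\theta^2(n-\mathbb E\|\hat\zeta-\zeta\|^2)$.

Conditionally on the coins and the seeds, $\hat\zeta$ is a bounded estimator based on $\sum_{i<t}\beta_i$ adaptive measurements. The expected number of measurements is at most $N$, and the bound of Lemma 4.1 is affine in that number. So

$$n-\mathbb E\|\hat\zeta-\zeta\|^2\le\alpha n+\frac{4N\theta^2}\alpha+\frac{8N}{m^2}\le13\alpha n .$$

Finally, $\mu^2\ge c_0^2\alpha^2e^{-2\bar d}$, so $C\sqrt\eta\le\alpha\mu^2$ for $d\ge d_0$. This proves the first claim. Markov's inequality gives $\mathbb P(k_t=0)\le64\cdot14\alpha<0.1$. ∎

### E.2 Hidden arbitrage

Take

$$m=\lfloor n/2\rfloor,\qquad N=\min\{T,\lfloor\alpha nm^2\rfloor\},\qquad T'=T,\qquad E_t=\{\sigma\|\xi_t\|\le\tfrac14\}.$$

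Here $\bar d\le4d$, so (15) gives $N\mu\ge c\min\{\sqrt{dT},d^2\}$. We may therefore set $\kappa=\Gamma/(N\mu)\le1$, which makes $\kappa p\mu=\Gamma/T$.

Let $\zeta^\perp$ be the projection of $\zeta$ onto $\ker A^\top$. Then $\|\zeta^\perp\|^2\sim\chi^2_{n-m}$, so the event $G=\{\|\zeta^\perp\|^2\ge n/3\}$ has probability at least $0.9$ for $d\ge d_0$. Define

$$u=\frac{\mathbb 1_G}2\Big(1,\;-\sqrt n\,\frac{\zeta^\perp}{\|\zeta^\perp\|^2}\Big).$$

Then $\|u\|^2\le\frac14(1+3)=1$. Since $\langle\zeta^\perp,\xi_t\rangle=\theta\|\zeta^\perp\|^2$ and $\mu=\sigma\theta\sqrt n$, we have $\langle Z_t,u\rangle=0$ for every $t$. On $G$, therefore,

$$-\langle\ell_t,u\rangle=\kappa p\,k_t\langle\bar Z_t,u\rangle=\kappa p\,k_t\Big(\frac\mu2+\langle e_t,u\rangle\Big).$$

So the comparator's gain on round $t$ lies in $[\frac{3\Gamma}{8T},\frac{5\Gamma}{8T}]$ on $G\cap\{k_t=1\}$, and it is zero otherwise. That event has probability at least $0.8$ by Lemma E.1. Hence $\mathbb ER_T(u)\ge0.3\,\Gamma\ge\Gamma/4$.

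### E.3 Risky comparator

Take $m=N=T'=\min\{T,\lfloor dv\rfloor\}$ and $\kappa=1$, so that $p=1$. Let $\bar\zeta=\zeta/\|\zeta\|$ and $u=(0,-\bar\zeta)$, and put

$$E_t=\Big\{\sigma\|\xi_t\|\le\frac14,\quad\sigma^2\sum_{i\le t}\langle\xi_i,\bar\zeta\rangle^2\le\frac v4\Big\}.$$

To check (17), write

$$\sum_{i\le N}\langle\xi_i,\bar\zeta\rangle^2\le2N\theta^2\|\zeta\|^2+\frac2m\sum_{i\le N}\langle A^\top\bar\zeta,g_i\rangle^2 .$$

The last sum is the product of a $\chi_m^2$ and a $\chi^2_N$ variable. By (16), outside probability $3e^{-10\bar d}$ the right-hand side is at most $C(d\bar d+N)$. After multiplying by $\sigma^2$, this is at most $Cc_0^2(d+N/d)\le v/4$ for small $c_0$. So (17) holds.

The comparator's gain on round $t\le N$ is

$$-\langle\ell_t,u\rangle=k_t\big(\mathbb 1_{E_t}\sigma\langle\xi_t,\bar\zeta\rangle+\langle e_t,u\rangle\big).$$

By the definitions of $E_t$ and $k_t$, and since $\mu\sqrt N\le\sqrt d\le\sqrt v$,

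$$\sqrt{V_T(u)}\le\frac{\sqrt v}2+\frac{\mu\sqrt N}8\le\sqrt v .$$

Removing $\mathbb 1_{E_t}$ changes the expected gain by at most $\sqrt\eta$, and $g_t$ is independent of $(k_t,\zeta,A)$. For $d\ge d_0$ we also have $\mathbb P(\|\zeta\|\ge0.9\sqrt n)\ge0.9$. With Lemma E.1, this gives

$$-\mathbb E\langle\ell_t,u\rangle\ge\sigma\theta\,\mathbb E[k_t\|\zeta\|]-\sqrt\eta-\frac\mu8\ge0.72\mu-\sqrt\eta-\frac\mu8\ge\frac\mu2 .$$

Summing over $t\le N$ and using (15), we obtain

$$\mathbb ER_T(u)\ge\frac{N\mu}2\ge c\sqrt{\frac d{d+\log T}}\,\min\{\sqrt{dT},d\sqrt v\}.\qquad\blacksquare$$
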